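\documentclass[notitlepage,11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper]{geometry}
\usepackage[breaklinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W_{[0,1]}}
\newcommand{\D}{\mathcal D}
\newcommand{\cut}[1]{\| #1 \|_\Box}
\newcommand{\io}[1]{\| #1 \|_{\infty \to 1}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\one}{\mathbf 1}

\numberwithin{equation}{section}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{utheorem}{Theorem}
\renewcommand{\theutheorem}{\Alph{utheorem}}
\theoremstyle{definition}
\newtheorem{remark}[equation]{Remark}
\newtheorem{definition}[equation]{Definition}
\newtheorem{ex}[equation]{Example}

\begin{document}

\title[Model-free consistency of spectral clustering]{A short proof of the
model-free consistency of spectral clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
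In this paper, we give short, self-contained proofs of the three main
theorems of Diao, Guillot, Khare, and Rajaratnam on the structural
consistency of graph partitioning. The central step is to normalize two
graphons by one common degree function. This proves the continuity of the
normalized Laplacian in a few lines, with an explicit bound. The
consistency of spectral clustering then needs only the min-max principle
and the compactness of one operator.

The first two theorems are proved as originally stated. The third, on
spectral clustering, is false as printed in two degenerate situations. We
give a counterexample for each, and prove the theorem for exactly those
graphon sequences for which it is true.
\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

In this paper, we revisit the continuity of spectral clustering as a map
from graphons to colored graphons. Diao, Guillot, Khare, and Rajaratnam
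\cite{DGKR} call a partitioning method \emph{structurally consistent} if it
turns convergent sequences of graphs into convergent sequences of colored
graphs. No probability model is involved. Their paper has three main
theorems. The first concerns clustering by a continuous statistic, and the
second concerns the convergence of normalized Laplacians. The third
combines these to treat normalized spectral clustering.

Earlier, von Luxburg, Belkin, and Bousquet \cite{LBB} proved consistency
for i.i.d.\ samples and a continuous similarity function bounded away from
zero. Bolla \cite{Bolla} studied normalized spectra and eigenspaces along
convergent sequences of connected graphs without dominant vertices.
Recently, Janson, Lo, McDiarmid, Skeja, and Skerman \cite{JLMSS} extended
the theory of colored graphons and applied it to modularity and the Cheeger
constant. We know of no proof other than the original one in the generality
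of \cite{DGKR}, where the degrees need not be bounded away from zero.

Small degrees are the main difficulty. In \cite{DGKR} they are handled by
cutting the unit square into three regions, and splitting the integrand
into three terms on the last region. We replace this by a single comparison
over a common denominator. For the spectral step, \cite{DGKR} invokes the
convergence of graphon spectra \cite[Theorem 11.54]{Lovasz} and Szegedy's
characterization of cut convergence by spectral truncations
\cite[Proposition 1.1]{Szegedy}. It then passes from truncations to
projections, and from projections to eigenfunctions. None of this is needed
below. Besides basic integration theory, we use only the textbook facts
stated in Section \ref{Sreview}.

The common denominator argument and the exact range of validity of the
third theorem appear to be new. The other ingredients are known, and we
credit them where they occur.

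After the review in Section \ref{Sreview}, we treat node-level statistics
in Section \ref{Snode} and spectral clustering in Section \ref{Sspectral}.

\subsection{Informal description of the results}

Theorems \ref{TA}, \ref{TB}, and \ref{TC} correspond, in order, to the
three main theorems of \cite{DGKR}.\medskip

\noindent\textbf{Theorem \ref{TA}.} (See Section \ref{Snode}.)
\emph{Coloring each node by the open set that contains the value of a
continuous statistic is a continuous operation.}\medskip

\noindent\textbf{Theorem \ref{TB}.} (See Section \ref{Slap}.)
\emph{The normalized Laplacian is continuous at every graphon whose degree
is positive almost everywhere, with an explicit modulus of
continuity.}\medskip

\noindent\textbf{Theorem \ref{TC}.} (See Section \ref{Scons}.)
\emph{Under the hypotheses of \cite{DGKR}, normalized spectral clustering
is structurally consistent, with exactly two exceptions. Either the
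smallest nonzero eigenvalues accumulate at $0$, or the last eigenvalue used
is $1$ in the limit and the corresponding eigenfunctions are not relatively
compact.}\medskip

The printed statement in \cite{DGKR} excludes neither exception, and both
occur (Examples \ref{Egap} and \ref{Eone}). That statement therefore cannot
be proved verbatim. Since Theorem \ref{TC} is an equivalence, the
correction loses no sequence for which the statement holds.

\section{Review of graphons and their operators}\label{Sreview}

Functions are real-valued unless stated otherwise, $L^p := L^p([0,1])$, and
$|E|$ is the Lebesgue measure of $E$. A \emph{graphon} is a symmetric
measurable function $W : [0,1]^2 \to [0,1]$, and $\W$ is the set of
graphons. The \emph{degree function} of $W$ is
$d_W(x) := \int_0^1 W(x,y)\,dy$. For a measure-preserving bijection
$\sigma$ of $[0,1]$, set $W^\sigma(x,y) := W(\sigma(x),\sigma(y))$.

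For $K \in L^1([0,1]^2)$, let $T_K g(x) := \int_0^1 K(x,y)g(y)\,dy$, and
define
\[
\cut{K} := \sup_{A,B \subset [0,1]} \Bigl| \int_{A \times B} K \Bigr|,
\qquad
\io{K} := \sup_{|u|,|v| \le 1}
\Bigl| \iint K(x,y)u(x)v(y)\,dx\,dy \Bigr|.
\]
The second quantity is the norm of $T_K : L^\infty \to L^1$, and is at most
$\|K\|_1$. Writing the positive and negative parts of $u$ and $v$ as
averages of indicator functions gives
\begin{equation}\label{Ecut}
\cut{K} \le \io{K} \le 4 \cut{K}.
\end{equation}

Let $S = \{1,\dots,N\}$. An \emph{$S$-colored graphon} is a pair $(W,c)$
with $W \in \W$ and $c : [0,1] \to S$ measurable. The colored cut distance
of \cite{DGKR} is
\begin{equation}\label{Ecolor}
\begin{aligned}
\cut{(W,c) - (U,b)}^S
&:= \cut{W-U} + \sum_{s \in S} |c^{-1}(s) \,\Delta\, b^{-1}(s)| \\
&\phantom{:}= \cut{W-U} + 2\,|\{c \ne b\}|.
\end{aligned}
\end{equation}

Finally, we recall some operator theory \cite{RS}. If $K$ is bounded and
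symmetric, then $T_K$ is compact and self-adjoint on $L^2$. A compact
self-adjoint operator $T$ on a separable infinite-dimensional Hilbert space
has an orthonormal eigenbasis. The eigenvalues tend to $0$, and one of them
has absolute value equal to the operator norm $\|T\|$. Let
$\lambda_1(T) \ge \lambda_2(T) \ge \cdots$ list the positive eigenvalues
with multiplicity, followed by zeros if there are finitely many. The
min-max principle states that
\[
\lambda_k(T) = \inf_{\dim E = k-1}\ \sup_{g \perp E,\ \|g\| = 1} \ip{Tg,g}.
\]
Hence any two such operators on the same space satisfy
\begin{equation}\label{Eweyl}
|\lambda_k(T) - \lambda_k(\widetilde T)| \le \|T - \widetilde T\|
\qquad (k \ge 1).
\end{equation}

\section{Clustering by node-level statistics}\label{Snode}

Let $(X,d_X)$ be a metric space. As in \cite{DGKR}, $L^1([0,1],X)$ consists
of the measurable maps at finite distance from a constant map in the metric
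$\rho(g,\tilde g) := \int_0^1 d_X(g(y),\tilde g(y))\,dy$. A
\emph{continuous node-level statistic} is a continuous map
$f : (\W,\cut{\cdot}) \to L^1([0,1],X)$.

\begin{definition}
A family of disjoint open sets $A_1,\dots,A_N \subset X$ is
\emph{admissible} for $g : [0,1] \to X$ if $g(y) \in \bigcup_j A_j$ for
almost every $y$. It then defines a coloring $c_g$ almost everywhere, by
$c_g(y) = j$ when $g(y) \in A_j$.
\end{definition}

The first theorem is a case of the continuous mapping theorem \cite{MW},
and the usual subsequence proof applies.

\begin{utheorem}\label{TA}
Let $g_n \to g_0$ in $L^1([0,1],X)$, and let $(A_j)$ be admissible for
every $g_n$, $n \ge 0$. Then $|\{c_{g_n} \ne c_{g_0}\}| \to 0$.

In particular, let $f$ be a continuous node-level statistic, and let $\D$
be the set of graphons $W$ such that $(A_j)$ is admissible for $f(W)$. Then
$W \mapsto (W,c_{f(W)})$ is continuous on $(\D,\cut{\cdot})$ with respect
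to $\cut{\cdot}^S$.
\end{utheorem}

\begin{proof}
Every subsequence has a further subsequence with
$\sum_n \rho(g_n,g_0) < \infty$, and along it $g_n \to g_0$ almost
everywhere. The sets $A_j$ are open, so for almost every $y$ we have
$c_{g_n}(y) = c_{g_0}(y)$ eventually. By dominated convergence,
$|\{c_{g_n} \ne c_{g_0}\}| \to 0$ along this subsequence, and hence along
the whole sequence. The second assertion follows from \eqref{Ecolor}.
\end{proof}

\section{Spectral clustering}\label{Sspectral}

\subsection{Continuity of the normalized Laplacian}\label{Slap}

The \emph{normalized kernel} and the \emph{normalized Laplacian} of a
graphon $W$ are
\[
W'(x,y) := \frac{W(x,y)}{\sqrt{d_W(x)d_W(y)}},
\qquad
L'_W g := \one_{\{d_W > 0\}}\, g - T_{W'} g,
\]
with $W' := 0$ where the denominator vanishes. The kernel $W'$ may be
unbounded, but it always defines a contraction of $L^2$. This is Schur's
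test; the case of indicator functions appears in \cite{DGKR}.

\begin{lemma}\label{Lschur}
For $W \in \W$ and nonnegative $u,v \in L^2$,
\[
\iint W'(x,y)u(x)v(y)\,dx\,dy \le \|u\|_2 \|v\|_2.
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality on $\{d_W > 0\}^2$, the square of the
left side is at most
\[
\iint \frac{W(x,y)}{d_W(x)} u(x)^2\,dx\,dy \cdot
\iint \frac{W(x,y)}{d_W(y)} v(y)^2\,dx\,dy
\le \|u\|_2^2 \|v\|_2^2. \qedhere
\]
\end{proof}

\begin{utheorem}\label{TB}
Let $U,W \in \W$ and $t > 0$, and put
$\eta := |\{d_W < t\}| + t^{-1}\io{U-W}$. Then
\begin{equation}\label{Emodulus}
\io{U'-W'} \le \eta + 4\sqrt\eta,
\qquad
\io{L'_U - L'_W} \le 2\eta + 4\sqrt\eta.
\end{equation}
In particular, if $\cut{W_n - W_0} \to 0$ in $\W$ and $d_{W_0} > 0$ almost
everywhere, then $\cut{W'_n - W'_0} \to 0$ and
$\io{L'_{W_n} - L'_{W_0}} \to 0$.
\end{utheorem}

\begin{proof}
Normalize both graphons by $D := \max(d_U,d_W,t)$. That is, for
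$V \in \{U,W\}$ set
\[
\widehat V(x,y) := \frac{V(x,y)}{\sqrt{D(x)D(y)}}.
\]
Absorbing $D^{-1/2} \le t^{-1/2}$ into the two test functions gives
$\io{\widehat U - \widehat W} \le t^{-1}\io{U-W} \le \eta$.

Next, $\widehat V(x,y) = a(x)a(y)V'(x,y)$ almost everywhere, where
$a := \sqrt{d_V/D} \in [0,1]$. We have
\[
(1-a)^2 \le 1 - a^2 = \frac{D - d_V}{D}
\le \one_{\{d_W < t\}} + \frac{|d_U - d_W|}{t} =: e,
\]
because $D = \max(d_U,d_W)$ wherever $d_W \ge t$. Moreover
$\int e \le \eta$, because $d_U - d_W = T_{U-W}\one$. Since
$0 \le 1 - a(x)a(y) \le (1-a(x)) + (1-a(y))$, Lemma \ref{Lschur} gives
\[
\|V' - \widehat V\|_1 \le 2\|1-a\|_2 \le 2\sqrt\eta.
\]
The first bound in \eqref{Emodulus} follows by the triangle inequality. The
second follows from it, since $e \ge 1$ wherever $d_U$ or $d_W$ vanishes,
and so $\|\one_{\{d_U>0\}} - \one_{\{d_W>0\}}\|_1 \le \eta$.

For the last assertion, take $U = W_n$ and $W = W_0$, use \eqref{Ecut}, and
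let first $n \to \infty$ and then $t \to 0$.
\end{proof}

\begin{remark}
Raising small degrees before normalizing is a familiar device in spectral
clustering \cite{CCT}. The point here is to use the \emph{same} raised
degree for both graphons, so that normalization becomes linear. This also
avoids the inequality $\int_{A \times B} W' \le 2\min(|A|,|B|)$ used in
\cite{DGKR}, which does not hold in general. Indeed, if $W$ is the complete
bipartite graphon with parts $A,B$ of measures $1/10$ and $9/10$, then the
integral is $3/10$.
\end{remark}

\subsection{Structural consistency of normalized spectral
clustering}\label{Scons}

Fix $m \ge 1$ and $\alpha > 0$. As in \cite{DGKR}, let $\D_{m,\alpha}$ be
the set of graphons $W$ such that $W' \le \alpha$ almost everywhere, and
the $m$ smallest nonzero eigenvalues $\mu_1(W) < \dots < \mu_m(W)$ of
$L'_W$ on $L^2$ exist and are simple. Let $f^1_W,\dots,f^m_W$ be associated
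unit eigenfunctions, and put
$f_W := (f^1_W,\dots,f^m_W) : [0,1] \to \R^m$. We say that
$h \in L^\infty$ \emph{fixes the signs} of $f_W$ if $\ip{f^i_W,h} > 0$ for
all $i$.

\begin{utheorem}\label{TC}
Let $W_n \in \D_{m,\alpha}$ for $n \ge 0$, with $\cut{W_n - W_0} \to 0$ and
$d_{W_0} > 0$ almost everywhere. Suppose that one function
$h \in L^\infty$ fixes the signs of $f_n := f_{W_n}$ for all $n \ge 0$.
\begin{enumerate}
\item For every $W \in \D_{m,\alpha}$ and every measure-preserving
bijection $\sigma$, we have $W^\sigma \in \D_{m,\alpha}$ and
$f_{W^\sigma} = f_W \circ \sigma$. Here the function that fixes the signs
is also composed with $\sigma$.

\item The convergence
\[
\cut{(W_n,c_{f_n}) - (W_0,c_{f_0})}^S \to 0
\]
holds for every family $A_1,\dots,A_N \subset \R^m$ admissible for all the
$f_n$, $n \ge 0$, if and only if both of the following hold:
\begin{itemize}
\item[(G)] $\inf_n \mu_1(W_n) > 0$;
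\item[(K)] $\mu_m(W_0) \ne 1$, or $\{f^m_n : n \ge 1\}$ is relatively
compact in $L^2$.
\end{itemize}

\item Condition \textup{(G)} is automatic if $0$ is a simple eigenvalue of
$L'_{W_0}$.
\end{enumerate}
\end{utheorem}

\begin{remark}
The statement in \cite{DGKR} has the same hypotheses, and asserts (1) and
the convergence in (2) without (G) or (K). Its proof tacitly relies on
both. It matches the eigenvalues of $T_{W'_n}$ and $T_{W'_0}$ after
discarding those equal to $1$, and it applies a result on nonzero
eigenvalues to $1 - \mu_i(W_0)$. In \cite[Theorem 15]{LBB} the eigenvalue
$1$ is explicitly excluded.
\end{remark}

We now prove everything except the necessity of (G) and (K), which is left
to Section \ref{Ssharp}. Step 1 below reproves the known fact that cut
convergence of uniformly bounded kernels implies convergence in operator
norm \cite[Appendix E]{Janson}. It uses Szegedy's observation that
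eigenfunctions of bounded kernels are bounded, and so can serve as test
functions \cite[Lemmas 1.4 and 1.10]{Szegedy}. Steps 2 and 3 are standard
perturbation arguments. For the unnormalized operators $T_W$, a route
through the operator norm is taken in \cite{RCR}.

\begin{proof}[Proof of Theorem \ref{TC}, except for necessity]
The unitary map $g \mapsto g \circ \sigma$ intertwines $L'_W$ with
$L'_{W^\sigma}$, which proves (1). Write $T_n := T_{W'_n}$ and
$d_n := d_{W_n}$. Each $T_n$ is compact and self-adjoint, and
$\|T_n\| \le 1$ by Lemma \ref{Lschur}.\smallskip

\noindent\emph{Step 1: the operators.}
Let $K := W'_n - W'_0$, so that $|K| \le \alpha$. Choose a unit vector $g$
with $T_K g = \lambda g$ and $|\lambda| = \|T_K\|$. Then
$|\lambda g| = |T_K g| \le \alpha$ almost everywhere. By Theorem \ref{TB},
\begin{equation}\label{Eop}
\|T_n - T_0\|^3 = |\ip{T_K(\lambda g), \lambda g}|
\le \alpha^2 \io{W'_n - W'_0} \longrightarrow 0.
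\end{equation}

\noindent\emph{Step 2: the eigenvalues.}
Let $r_n := \dim\ker(I - T_n)$. Since $L'_{W_n}$ has a nonzero eigenvalue,
$|\{d_n > 0\}| > 0$. As $T_n\sqrt{d_n} = \sqrt{d_n}$, we get $r_n \ge 1$.

On the infinite-dimensional space $L^2(\{d_n > 0\})$ we have
$L'_{W_n} = I - T_n$, and on its orthogonal complement both $L'_{W_n}$ and
$T_n$ vanish. On the first space, the eigenvalues of $L'_{W_n}$, listed
with multiplicity, are nonnegative and tend to $1$. Only $r_n + m - 1$ of
them lie below $\mu_m(W_n)$, so $\mu_m(W_n) \le 1$. Therefore
\begin{equation}\label{Etheta}
\theta^i_n := 1 - \mu_i(W_n) = \lambda_{r_n+i}(T_n),
\qquad T_n f^i_n = \theta^i_n f^i_n
\qquad (1 \le i \le m).
\end{equation}

By \eqref{Eweyl} and \eqref{Eop},
$\lambda_{r_0+1}(T_n) \to \lambda_{r_0+1}(T_0) < 1$, so $r_n \le r_0$ for
large $n$. If $r_n < r_0$, then
\[
\mu_1(W_n) \le 1 - \lambda_{r_0}(T_n) \le \|T_n - T_0\|.
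\]
Hence, if (G) holds or if $r_0 = 1$, then $r_n = r_0$ for large $n$. In
either case \eqref{Eweyl} and \eqref{Etheta} give
$\theta^i_n \to \theta^i_0$ for every $i$. Taking $i = 1$ proves
(3).\smallskip

\noindent\emph{Step 3: the eigenfunctions.}
Assume (G) and (K), and fix $i$. We claim that $(f^i_n)_n$ is relatively
compact in $L^2$. If $\theta^i_0 \ne 0$, this holds because $T_0$ is
compact and $\|\theta^i_0 f^i_n - T_0 f^i_n\|_2 \to 0$ by Steps 1 and 2. If
$\theta^i_0 = 0$, then $i = m$ and the claim is (K).

Any subsequential limit $g$ is a unit vector with $T_0 g = \theta^i_0 g$
and $\ip{g,h} \ge 0$. Since $L'_{W_0} = I - T_0$ and $\mu_i(W_0)$ is
simple, $g = \pm f^i_0$. The sign is $+$ because $\ip{f^i_0,h} > 0$. Thus
$f^i_n \to f^i_0$ in $L^2$ for each $i$. It follows that $f_n \to f_0$ in
$L^1([0,1],\R^m)$, and Theorem \ref{TA} with \eqref{Ecolor} gives the
convergence in (2).
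\end{proof}

\subsection{Necessity of the two conditions}\label{Ssharp}

The proof of consistency is complete, and this subsection only shows that
the result cannot be extended. We first check that (G) and (K) are
necessary, and then that each can fail.

\begin{proof}[Proof of necessity in Theorem \ref{TC}(2)]
Suppose that the colorings converge for every admissible family, and fix
$i$. For all but countably many $s \in \R$, the level sets $\{f^i_n = s\}$,
$n \ge 0$, are all null. For such $s$, the half-spaces $\{z_i < s\}$ and
$\{z_i > s\}$ of $\R^m$ form an admissible family. By Fubini's theorem and
dominated convergence,
\[
\|\arctan f^i_n - \arctan f^i_0\|_1
= \int_\R \bigl| \{f^i_n > s\} \,\Delta\, \{f^i_0 > s\} \bigr|\,
\frac{ds}{1+s^2} \longrightarrow 0.
\]
So every subsequence has a further subsequence along which
$f^i_n \to f^i_0$ almost everywhere. Along it, Fatou's lemma gives
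$\|f^i_n - f^i_0\|_2^2 = 4 - \|f^i_n + f^i_0\|_2^2 \to 0$. Hence
$f^i_n \to f^i_0$ in $L^2$, which gives (K). Neither \eqref{Eop} nor
\eqref{Etheta} used (G) or (K), so
\[
\mu_1(W_n) = 1 - \ip{T_n f^1_n, f^1_n} \longrightarrow \mu_1(W_0) > 0.
\]
This gives (G).
\end{proof}

Both examples below satisfy all the hypotheses of the third theorem of
\cite{DGKR}, with $m = 1$, $\alpha = 3$, and constant degree functions. We
write $(u \otimes u)(x,y) := u(x)u(y)$.

\begin{ex}[Failure of (G)]\label{Egap}
Let $u := \one_{[0,1/2)} - \one_{[1/2,1]}$ and
$v := \one_{[0,1/4)} - \one_{[1/4,1/2)}$. Put $\epsilon_0 := 0$ and
$\epsilon_n := 1/(n+2)$ for $n \ge 1$, and define
\[
W_n := \tfrac13 \bigl( 1 + (1-\epsilon_n)\, u \otimes u + v \otimes v \bigr)
\qquad (n \ge 0).
\]
These are graphons of degree $1/3$, so $W'_n = 3W_n$, and $W_n \to W_0$
uniformly. The operator $L'_{W_n}$ has eigenvalues $0, \epsilon_n, 1/2$ on
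$\one, u, v$, and is the identity on their orthogonal complement. Take
$h := u+v$. Then
\[
\mu_1(W_n) = \epsilon_n,\quad f_n = u \quad (n \ge 1),
\qquad\text{whereas}\qquad
\mu_1(W_0) = \tfrac12,\quad f_0 = \sqrt2\, v,
\]
and each of these eigenvalues is simple. Let $A_1 := (1/2,\infty)$ and
$A_2 := (-\infty,1/2)$. The first color class is $[0,1/2)$ for $n \ge 1$,
but $[0,1/4)$ for $n = 0$. So $(W_n,c_{f_n})$ does not converge to
$(W_0,c_{f_0})$, even after relabelling the nodes.
\end{ex}

\begin{ex}[Failure of (K)]\label{Eone}
Let $w_0 = \one, w_1, w_2, \dots$ be the Walsh functions, an orthonormal
basis of $L^2$ with values $\pm1$. Define
\[
W_0 := \frac12 \Bigl( 1 - \sum_{j \ge 2} 2^{-j}\, w_j \otimes w_j \Bigr),
\qquad
W_n := W_0 + 2^{-n-1} (w_n \otimes w_n - w_1 \otimes w_1) \quad (n \ge 1).
\]
These graphons take values in $[1/4,3/4]$ and have degree $1/2$, and
$W_n \to W_0$ uniformly. For $n \ge 1$, the operator $L'_{W_n}$ has
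eigenvalue $0$ on $w_0$, eigenvalue $1$ on $w_n$, and an eigenvalue greater
than $1$ on every other $w_j$. Since $W_0 = W_1$, the eigenvalue
$\mu_1(W_n) = 1$ is simple for all $n \ge 0$. With
$h := \sum_{j \ge 1} 2^{-j} w_j$, we have $f_0 = w_1$ and $f_n = w_n$ for
$n \ge 1$. Now color the nodes by sign. By orthogonality,
$|\{c_{f_n} \ne c_{f_0}\}| = 1/2$ for every $n \ge 2$.
\end{ex}

\end{document}
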